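# Computing the limit of the extragradient method in zero-sum matrix games of fixed size is EXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anchored extragradient schemes converge to the solution nearest to the anchor. We ask which solution is selected when the anchor is removed. For every constant rational step size $\lambda\in(0,1)$ and relaxation parameter $\beta\in(0,1]$, we show that there is a fixed $N$ such that approximating the limit of the extragradient method in symmetric $N\times N$ zero-sum games of norm at most one is EXP-complete. The matrix, the starting point and the accuracy are written in binary. If they occupy $s$ bits, the problem can be solved in time $2^{O(s)}$ and, for some $c>0$, cannot be solved in time $O(2^{cs})$. This lower bound uses no unproved hypothesis. In contrast, the solution nearest to an anchor is computable in polynomial time.

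**Keywords:** Extragradient method; Variational inequality problem; Zero-sum game; Equilibrium selection; EXP-completeness.

## 1 Introduction

Let $C$ be a closed convex set in a Euclidean space, $P_C$ the metric projection onto it, and $A$ a monotone Lipschitz mapping. The variational inequality problem asks for $x\in C$ with

$$\langle Ax,z-x\rangle\ge0\quad\forall z\in C. \tag{1}$$

We write $\Omega$ for its solution set.

Enyi and Iyiola [7] combined the extragradient step for (1) with resolvents of equilibrium problems, a strict pseudo-contraction and an anchor $u\in C$. When the bifunctions vanish and the mapping is the identity, as in their Corollary 4.3, their scheme with constant step size and relaxation reads

$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ q_n=P_C(x_n-\lambda Ay_n),\\ x_{n+1}=(1-\beta)x_n+\beta q_n-\alpha_n(x_n-u).\end{cases} \tag{2}$$

The case $\alpha_n=0$, $\beta=1$ is the method of Korpelevich [14].

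The theorem of [7] is stated for strongly monotone $A$ and vanishing step sizes. We use neither that theorem nor those hypotheses. Our concern is the form of its conclusion, which, like other results descending from Halpern [11], identifies the limit as $P_\Omega(u)$. Without the anchor, convergence theorems say only that the limit is some point of $\Omega$. We study whether this point can be identified by any means substantially faster than running the iteration, in the following classical setting.

**Definition 1.1** *A game is a rational skew-symmetric $N\times N$ matrix $M$ with operator norm $\|M\|\le1$. Its variational inequality is (1) with $A=M$ and $C=\Delta_N$, the probability simplex.*

Since $\langle Mx,x\rangle=0$, we have $\Omega=\{x\in\Delta_N:Mx\ge0\}$. This is the nonempty set of optimal strategies of the symmetric zero-sum game with loss matrix $M$. If both players start at $x_1$, the usual two-player extragradient iteration reduces to (2) for each of them.

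Throughout, $\lambda\in(0,1)$ and $\beta\in(0,1]$ are fixed rational numbers.

**Definition 1.2** *An instance of the limit problem consists of a game $M$, a rational point $x_1\in\Delta_N$ and a rational $\varepsilon>0$. Its size $s$ is its total length in binary. The task is to compute, within distance $\varepsilon$, the limit $x^*$ of (2) with $\alpha_n=0$.*

*We call this problem EXP-complete if it is solvable in exponential time and every language decidable in time $2^{\mathrm{poly}}$ can be decided in polynomial time from the answer to one instance.*

The solution selected by an algorithm is known to be PSPACE-complete to compute for the Lemke–Howson method, by Goldberg, Papadimitriou and Savani [9], and for the simplex method, by Fearnley and Savani [8]. Chatziafratis, Roughgarden and Wang [4] encoded polynomial-space computations in online gradient descent. In these results the dimension grows with the input, and intractability depends on the conjecture $\mathrm P\ne\mathrm{PSPACE}$.

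For learning in games, Andrade, Frongillo and Piliouras [1] proved that continuous-time replicator dynamics in general matrix games is Turing complete. Cheung and Piliouras [5] found chaos for multiplicative weights in zero-sum games. Those dynamics need not converge, whereas the extragradient method never moves away from any solution and converges linearly on each game; see Tseng [19]. Gorbunov, Loizou and Gidel [10] showed that the extragradient operator can nevertheless fail to be cocoercive.

We prove that the limit problem is EXP-complete for one fixed $N$, which depends on $\lambda$ and $\beta$ and which we do not try to minimize. We know of no published superpolynomial lower bound for this problem. The hard instances use exponentially small $\varepsilon$, and we make no claim about constant accuracy.

The proof rests on the fact that $q_n$ uses the payoffs against $y_n$ only. A strategy present in $x_n$ but absent from $y_n$ can therefore record other coordinates without disturbing them. A second strategy, present in $y_n$ but absent from $x_n$, can write a nonlinear function of this record back. Slow rotations inside the game trigger these two events exponentially many times.

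## 2 Preliminaries

We write $t_+=\max\{t,0\}$, applied coordinatewise to vectors, and $\mathbf 1$ for a vector of ones. The first lemma is the optimality condition for projection onto a simplex.

**Lemma 2.1** *If $\tau\in\mathbb R$ and $(v-\tau\mathbf1)_+\in\Delta_N$, then $P_{\Delta_N}v=(v-\tau\mathbf1)_+$. Adding a multiple of $\mathbf1$ to $v$ does not change $P_{\Delta_N}v$.*

**Lemma 2.2** ([14]; see also [7, (14)]) *For a game, $x_n\in\Delta_N$ and $p\in\Omega$, the points in (2) satisfy*

$$\|q_n-p\|^2\le\|x_n-p\|^2-(1-\lambda^2)\|x_n-y_n\|^2 .$$

**Lemma 2.3** *If the game has size at most $s$ and $x_n\in\Delta_N$, then $\operatorname{dist}(x_n,\Omega)\le2^{O(s)}\|x_n-y_n\|$.*

**Proof.** Put $r=\|x_n-y_n\|$. For $v\in\Delta_N$, the projection inequality gives $\lambda\langle Mx_n,v-y_n\rangle\ge-\sqrt2\,r$. Also $\langle Mx_n,y_n\rangle=\langle Mx_n,y_n-x_n\rangle\ge-r$. Hence every coordinate of $Mx_n$ is at least $-3r/\lambda$.

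By Hoffman's bound [12], the distance to the solution set of a solvable rational system of linear inequalities of size $O(s)$ is at most $2^{O(s)}$ times the largest violation. The size of the constant follows from [18, Theorems 3.2 and 10.5]. ∎

**Definition 2.1** *A shear of $\mathbb R^d$ is a mapping $w\mapsto w+\ell(w)_+v$, where $v\in\mathbb Q^d$ and $\ell$ is a rational affine function with $\ell(w+v)=\ell(w)$ for all $w$.*

The next lemma combines the piecewise affine coding of Turing machines of Moore [17] and Koiran, Cosnard and Garzon [13] with Bennett's reversible computation [3]. We adopt the convention that a machine which accepts or rejects keeps running in the same state.

**Lemma 2.4** *For every deterministic one-tape Turing machine there is a finite composition $\sigma$ of shears of some $\mathbb R^d$ with the following property. From a nonempty input word $a$ one can compute, in polynomial time, a point $w\in\mathbb Q^d$ of size $O(|a|)$ such that $\sigma^jw\in[0,1]^d$ for all $j\ge0$. The first coordinate of $\sigma^jw$ is $1$ if the machine is in its accepting state after $j$ steps, and $0$ otherwise.*

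**Proof.** Represent the tape by two stacks, split at the head. A *case* $\gamma$ consists of a state and the two top symbols. Add a third stack, the history, onto which the current case is pushed at each step.

Label the tape symbols, and also the cases, by elements of $\{0,\dots,k-1\}$, with $0$ for the blank. Code a stack $(a_1,a_2,\dots)$ by $\sum_j2a_j(2k)^{-j}$. Pushing $b$ is then the affine bijection $t\mapsto(2b+t)/(2k)$ from $[0,1]$ onto an interval $I_b$, and these intervals are pairwise disjoint. The code $p$ of a configuration consists of the unit vector of its state, with the accepting state listed first, and the three stack codes.

The codes in case $\gamma$ lie in a closed rational box $E_\gamma$, and these boxes are disjoint. In case $\gamma$, the next code is a rational affine function $F_\gamma(p)$. Let $d_\gamma(p)$ be the $\ell^1$-distance from $p$ to $E_\gamma$, which is a sum of positive parts of affine functions. For a large integer $r$, the mapping

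$$F(p)=\sum_\gamma\big(F_\gamma(p)-r\,d_\gamma(p)\mathbf1\big)_+$$

sends every code to the next one.

The new history coordinate lies in $I_\gamma$, and once $\gamma$ is known the old code is an affine function of the new one. The same construction therefore gives a mapping $F'$ with $F'(F(p))=p$ for all codes $p$.

Now use variables $(p,p',h)$, where $h=(h_\gamma)$ is initially zero. The operation $p'\leftarrow p'+F(p)$ is carried out by shears: add $d_\gamma(p)$ to $h_\gamma$, add the terms $(F_\gamma(p)-rh_\gamma\mathbf1)_+$ to $p'$, and subtract $d_\gamma(p)$ from $h_\gamma$. The same applies to $p\leftarrow p-F'(p')$. Since $t=t_+-(-t)_+$, it also applies to $p\leftarrow p+p'$ and $p'\leftarrow p'-p$. In this order, the four operations send $(p,0,0)$ to $(F(p),0,0)$. ∎

## 3 Main Results

**Theorem 3.1** *Let $\lambda\in(0,1)$ and $\beta\in(0,1]$ be rational.*

*(i) The limit problem is solvable in time $2^{O(s)}$.*

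*(ii) There are $N$ and $c>0$ such that its restriction to $N\times N$ games is EXP-complete and is not solvable by any deterministic algorithm in time $O(2^{cs})$.*

We deduce this from a simulation theorem. Superscripts in parentheses denote coordinates.

**Theorem 3.2** *Let $\lambda,\beta$ be as above, and let $\sigma=\sigma_m\circ\dots\circ\sigma_1$ be a fixed composition of shears of $\mathbb R^d$. There is $N$ with the following property. Suppose that $T\ge2$ is an integer, $w_0\in\mathbb Q^d$, and $\sigma^jw_0\in[0,1]^d$ for $0\le j\le T$. Then there are an $N\times N$ game $M$, a rational point $x_1\in\Delta_N$ and a rational $\rho>0$ such that the limit of (2) with $\alpha_n=0$ satisfies*

$$\Big|\frac{x^{*(1)}-x^{*(2)}}{\rho}-(\sigma^Tw_0)^{(1)}\Big|\le\frac18 . \tag{3}$$

*Here $M$ and $\rho$ depend only on $T$ and have size $O(\log T)$. The point $x_1$ has size $O(\log T+\operatorname{size}w_0)$, and $w_0\mapsto x_1$ multiplies distances by $\rho$. All three are computable in time polynomial in $\log T+\operatorname{size}w_0$.*

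**Proof.** The limit exists by the proof of Theorem 3.1(i) below, which uses only Lemmas 2.2 and 2.3. We construct and analyse an auxiliary recursion in five steps, and identify it with (2) in a sixth.

**Step 1: The constants and a skew-symmetric vector field.**

Write $\sigma_k(w)=w+\ell_k(w)_+v_k$. We choose constants, independent of $T$ and $w_0$, in the following order.

(a) Let $W_0$ be a closed ball containing $\sigma_k\cdots\sigma_1([0,1]^d)$ for $0\le k\le m$, and let $W$ be its closed $1$-neighbourhood. Let the integer $B_0$ bound all $|\ell_k|$ and $|\langle v_k,\cdot\rangle|$ on $W$. Put

$$B=(4B_0+2)/\beta,\qquad \varphi_k(w)=\langle v_k,w\rangle+B .$$

Then $\varphi_k\ge B-B_0\ge2$ on $W$.

(b) Choose a small rational $\delta\in(0,\frac12]$ such that $R=1/(\beta\delta^4)$ is an integer and $\delta^2B_0\le\frac12$. We require, for every $\kappa\in[0,1]$, that

$$\psi_k=\frac{\delta}{2\beta}\big((1+\kappa)\ell_k+\varphi_k\big)$$

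satisfy $|\psi_k|\le1$ on $W$ and $\|\nabla\psi_k\|\le1/(6m)$. One further smallness condition on $\delta$ is stated after (5).

(c) For integers $l\ge0$ put

$$k(l)=1+\lfloor(l\bmod mR)/R\rfloor,\qquad \chi_l=e^{2\pi il/(mR)} .$$

The points $\chi_l$ with $k(l)=k$ are consecutive roots of unity, so a line separates them strictly from the others. Choose rational real-affine functions $h_k:\mathbb C\to\mathbb R$ with $h_k(\chi_l)\ge5$ if $k(l)=k$ and $h_k(\chi_l)\le-5$ otherwise. Let the integer $D\ge5$ bound all $|h_k|$ on the unit disc, and put $G=2m(D+3)$.

(d) Choose an integer $n_0\ge4(d+6)$ so large that $\kappa=1/(n_0+1)$ satisfies $\kappa G\le\delta^2$.

Now put

$$L=mRT,\qquad K=\max\{K_0,L^4\},\qquad \Lambda=K^3,$$

where $K_0$ is a sufficiently large integer constant. In this proof, the constants in $O(\cdot)$ depend only on $\lambda$, $\beta$ and the shears. The symbol $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in all other variables.

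Choose a rational $\omega$ of size $O(\log K)$ with $|\beta\omega-2\pi/K|\le K^{-3}$, and set

$$\omega_1=\omega,\qquad\omega_2=(1-\beta/2)\omega^2,\qquad\omega_3=\omega/(mR).$$

For $\zeta\in\mathbb C^3=\mathbb R^6$ define the affine *clock signals*

$$f_k(\zeta)=\frac{8D}{\beta^2\omega^2}\Big(K^{-4}\operatorname{Re}\big(\zeta_1+(1-i)\zeta_2\big)-2\Big)+h_k(K^{-4}\zeta_3). \tag{4}$$

Their gradients are $O(K^{-2})$ and their constant terms are $O(K^2)$.

Our variable is $z=(\xi,g)$. The part $\xi=(w,\zeta)\in\mathbb R^{d+6}$ is unconstrained. The coordinates of $g=(c_k^+,c_k^-,e_k)_{k\le m}$ are nonnegative, and $|g|$ denotes their sum. Define an affine field $V$ by

$$\begin{aligned}
V_{c_k^\pm}&=f_k(\zeta)\pm\psi_k(w)+(\kappa\mp\delta)e_k,\\
V_{e_k}&=\delta(c_k^+-c_k^-)-\kappa(c_k^++c_k^-)-\delta^2\varphi_k(w),\\
V_w&=\textstyle\sum_k\big(\delta^2e_kv_k-(c_k^+-c_k^-)\nabla\psi_k\big),\\
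V_\zeta&=(i\omega_j\zeta_j)_{j\le3}-\textstyle\sum_k(c_k^++c_k^-)\nabla f_k .
\end{aligned} \tag{5}$$

Comparing coefficients shows that $V(z)=Qz+b$ with $Q$ skew-symmetric and $b=O(K^2)$.

The entries of $Q$ not involving $\zeta$ are bounded by $\delta$ times a number fixed by (a). We take $\delta$ so small that this block has norm at most $\lambda/2$. The other entries are $o(1)$, so $\|Q\|\le\lambda/2+o(1)$.

**Step 2: The auxiliary recursion.**

We add a coordinate $\theta\ge0$, which serves as a timer. Given $(z,\theta)$ and $z'$, define $\Pi(z,\theta;z')=(\xi^\circ,g^\circ,\theta^\circ)$ by

$$\xi^\circ=\xi+V_\xi(z'),\qquad g^\circ=(g+V_g(z')-\tau\mathbf1)_+,\qquad\theta^\circ=(\theta-\Lambda-\tau)_+, \tag{6}$$

where $\tau$ solves

$$n_0\tau=\Lambda+|g^\circ|-|g|+\theta^\circ-\theta. \tag{7}$$

The right side of (7) is continuous and nonincreasing in $\tau$, so there is exactly one solution. When $|g|\le G$, the following hold.

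- **(T1)** $\tau\ge-\delta^2$.
- **(T2)** If $\theta\ge2\Lambda$ and $|g^\circ|\le\Lambda$, then $\theta^\circ=\theta-\Lambda-\tau$ and $\tau=\kappa(|g^\circ|-|g|)$.
- **(T3)** If $\theta\le\Lambda/2$, then $\tau\ge(\Lambda/2-G)/n_0$.

Indeed, inserting $\theta^\circ\ge\theta-\Lambda-\tau$ in (7) gives $\tau\ge\kappa(|g^\circ|-|g|)$, and (T1) follows. In (T2), if $\theta-\Lambda-\tau$ were negative, then $\theta^\circ=0$ and (7) would give $\tau\le0$, a contradiction. Finally, (T3) is immediate from (7).

The recursion has a predictor and a corrector:

$$\begin{gathered}(\hat z_t,\hat\theta_t)=\Pi(z_t,\theta_t;z_t),\qquad(\tilde z_t,\tilde\theta_t)=\Pi(z_t,\theta_t;\hat z_t),\\ (z_{t+1},\theta_{t+1})=(1-\beta)(z_t,\theta_t)+\beta(\tilde z_t,\tilde\theta_t).\end{gathered} \tag{8}$$

It starts at $t=0$ from the given $w_0$ and

$$g_0=0,\qquad\zeta_{j,0}=\frac{K^4}{1+i\omega_j},\qquad\theta_0=\beta\Lambda\big(L-\tfrac78\big)K .$$

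**Step 3: The clock.**

Let $t<LK$. Suppose that $|g|\le G$ at all times up to $t$, and that all $\hat c_k^\pm$ vanish at times before $t$. We show that, for every $k$,

$$f_k(\zeta_t)\le1-3D, \tag{9}$$

$$f_k(\hat\zeta_t)\le1-3D\quad\text{if }K\nmid t,\qquad\quad f_k(\hat\zeta_t)=h_k(\chi_l)+o(1)\quad\text{if }t=lK. \tag{10}$$

Put $\mu_j=1+\beta(i\omega_j-\omega_j^2)$, so that $|\mu_j|\le1$. At each time $r<t$, (5) and (8) give

$$\zeta_{j,r+1}=\mu_j\zeta_{j,r}+O(K^{-2})|g_r| . \tag{11}$$

Since $t\le K^2$, it follows that

$$\zeta_{j,t}=\frac{K^4\mu_j^t}{1+i\omega_j}+O(1),\qquad\hat\zeta_{j,t}=K^4\mu_j^t+O(1).$$

The terms $O(1)$ change $f_k$ by only $O(K^{-2})$.

Let $\nu=\beta\omega_2$. We have $|\mu_1|^2=1-2\nu+O(K^{-4})$ and $\log\mu_2=i\nu+O(K^{-4})$. Using $\cos x+\sin x-2=-e^{-x}+O(x^3)$ with $x=\nu t$, we obtain

$$\operatorname{Re}\big((1-i)\mu_2^t\big)-2=-|\mu_1|^t+O(tK^{-4}+t^3K^{-6})=-|\mu_1|^t+o(1)K^{-2}. \tag{12}$$

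The last equality holds because $t<LK$ and $L^3/K\le K^{-1/4}$. Moreover,

$$|\mu_1|^t=1+o(1),\qquad t\arg\mu_1=\frac{2\pi t}K+O(LK^{-2}),\qquad\mu_3^t=e^{2\pi it/(mRK)}+o(1).$$

Therefore

$$f_k(\hat\zeta_t)=-\frac{8D}{\beta^2\omega^2}|\mu_1|^t\big(1-\cos(t\arg\mu_1)\big)+h_k\big(e^{2\pi it/(mRK)}\big)+o(1).$$

If $K\mid t$, the first term is $O(L^2K^{-2})=o(1)$. Otherwise $t\arg\mu_1$ is at distance at least $(1-o(1))\beta\omega$ from $2\pi\mathbb Z$, and the first term is at most $-4D+o(1)$. This proves (10).

For (9), note that $\mu_2^t=1+o(1)$, so

$$\operatorname{Re}\frac{\mu_1^t}{1+i\omega_1}\le|\mu_1|^t,\qquad\operatorname{Re}\frac{(1-i)\mu_2^t}{1+i\omega_2}=\operatorname{Re}\big((1-i)\mu_2^t\big)-(1+o(1))\omega_2 .$$

As $\omega_2\ge\omega^2/2$, (12) yields $f_k(\zeta_t)\le-4D+D+o(1)$.

**Step 4: One period of the clock performs a fraction $1/R$ of a shear.**

Call $z_t$ *regular* if $\operatorname{dist}(w_t,W_0)\le\frac12$ and, for all $j$,

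$$e_j=0,\qquad c_j^\pm\le D+3,\qquad|c_j^+-c_j^-|\le3 .$$

Suppose that $t<LK$ and $z_0,\dots,z_t$ are regular. Then $|g_t|\le G$. By (b), $\|\hat w_t-w_t\|\le\frac12$, so $\hat w_t\in W$. At time $t$ we also have:

- **(R1)** All $\hat c_j^\pm$ vanish.
- **(R2)** All $\tilde e_j$ vanish.
- **(R3)** If $K\nmid t$ and all $\hat e_j\le1$, then all $\tilde c_j^\pm$ vanish.
- **(R4)** $w_{t+1}=w_t+\beta\delta^2\sum_j\hat e_jv_j$.

To see this, assume inductively that (R1) holds at earlier times, so that Step 3 applies. In both (R1) and (R3), the expression whose positive part is taken in (6) is at most

$$(D+3)+(1-3D)+1+(\kappa+\delta)+\delta^2\le7-2D<0,$$

by (9), (10) and (T1). In (R2) it is at most $-\delta^2\varphi_j(\hat w_t)+\delta^2<0$. Statement (R4) follows from (R1) and (5).

Put $\eta=(1-\beta)^{K-1}=o(1)$. Fix $0\le l<L$, and write $k=k(l)$ and $w=w_{lK}$. Assume that:

- the states up to time $lK$ are regular;
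- at time $lK$, all $c_j^\pm\le(D+3)\eta$ and $\theta\ge4\Lambda$;
- both $w$ and $w+R^{-1}\ell_k(w)_+v_k$ are within $\frac14$ of $W_0$.

We follow the next $K$ steps.

*Reading, at $t=lK$.* For each $j$ we have $V_{e_j}(z_t)-\tau\le O(\eta)-2\delta^2+\delta^2<0$. Thus $\hat g_t=0$ and $w_{t+1}=w$. Also $\hat w_t=w+O(\eta)$.

In the corrector, (10), (c) and (T1) give $\tilde c_j^\pm=0$ for $j\ne k$, and $\tilde c_k^\pm\le D+3$. Hence (T2) applies and gives $|\tau|\le\delta^2$. Since $h_k(\chi_l)\ge5$, both numbers

$$c_k^\pm+f_k(\hat\zeta_t)\pm\psi_k(\hat w_t)-\tau$$

are positive, so they equal $\tilde c_k^\pm$. The clock signal and $\tau$ cancel exactly in their difference. At time $lK+1$ we therefore have

$$c_k^+-c_k^-=2\beta\psi_k(w)+O(\eta)=\delta\big((1+\kappa)\ell_k(w)+\varphi_k(w)\big)+O(\eta). \tag{13}$$

The other $c_j^\pm$ are $O(\eta)$. The new state is regular, and $\theta_{lK+1}\ge2\Lambda$.

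*Writing, at $t=lK+1$.* As before, $\hat e_j=0$ for $j\ne k$. By (T1), $\hat e_k=O(1)$. So (T2) applies to the predictor and gives

$$\tau=\kappa(\hat e_k-c_k^+-c_k^-)+O(\eta).$$

The sum $c_k^++c_k^-$ now cancels in $V_{e_k}(z_t)-\tau$. By (13),

$$\hat e_k=\big((1+\kappa)\delta^2\ell_k(w)+O(\eta)-\kappa\hat e_k\big)_+ .$$

The equation $x=(y-\kappa x)_+$ has the unique solution $x=y_+/(1+\kappa)$. Hence $\hat e_k=\delta^2\ell_k(w)_++O(\eta)\le1$. By (R2)–(R4), we get $\tilde g_t=0$ and

$$w_{lK+2}=w+R^{-1}\ell_k(w)_+v_k+O(\eta). \tag{14}$$

The new state is regular.

*Waiting, for $lK+2\le t<(l+1)K$.* We show inductively that $\hat g_t=\tilde g_t=0$, so that $w_{t+1}=w_t$ and $g_{t+1}=(1-\beta)g_t$. At such a time the difference (13) has been multiplied by $1-\beta$ at least once. Thus

$$V_{e_k}(z_t)\le\delta^2\big((1-\beta)(B+3B_0)-(B-B_0)\big)+O(\eta)\le-2\delta^2+O(\eta).$$

The last bound also holds for $V_{e_j}(z_t)$ with $j\ne k$. By (T1) all $\hat e_j$ vanish, and (R1)–(R3) complete the induction.

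Consequently the states up to time $(l+1)K$ are regular. At that time all $c_j^\pm\le(D+3)\eta$, and $w_{(l+1)K}$ is given by (14).

**Step 5: After $L$ periods, $w_t$ is close to $\sigma^Tw_0$ and never changes again.**

Define $\bar w_0=w_0$ and

$$\bar w_{l+1}=\bar w_l+R^{-1}\ell_{k(l)}(\bar w_l)_+v_{k(l)} .$$

Since $\ell_k$ is constant in the direction $v_k$, any $R$ consecutive steps with index $k$ compose to $\sigma_k$, and the intermediate points lie on a segment. Hence $\bar w_l\in W_0$ for $l\le L$, and $\bar w_L=\sigma^Tw_0$.

We apply Step 4 inductively for $l=0,\dots,L-1$. By (14), there is a constant $C_1>1$ such that

$$\|w_{lK}-\bar w_l\|\le C_1^{\,l}\eta\le C_1^L(1-\beta)^{K-1}=o(1), \tag{15}$$

because $K\ge L^4$. This verifies the assumption on $w$ in Step 4.

As long as $\theta_t\ge2\Lambda$, (T2) gives $|\theta_{t+1}-\theta_t+\beta\Lambda|\le1$. Therefore

$$\theta_t\ge\beta\Lambda K/8-K^2\ge4\Lambda\quad\text{for }t\le(L-1)K,$$

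which verifies the assumption on $\theta$. So the induction reaches time $LK$, and (15) holds with $l=L$.

The same estimate gives $\theta_{(L-1)K}\le\beta\Lambda K/4$. At every regular state, (T1) gives $\tilde\theta_t\le(\theta_t-\Lambda+1)_+$. Thus $\theta_t$ does not increase, and it falls by at least $\beta\Lambda/2$ whenever $\theta_t\ge\Lambda/2$. It follows that $\theta_{LK}\le\Lambda/2$.

Now let $t\ge LK$. Suppose that $z_t$ is regular, $\theta_t\le\Lambda/2$ and all $|\zeta_{j,t}|\le2K^4$, as is the case at $t=LK$. Then $g_t+V_g(z_t)=O(K^2)$, whereas (T3) gives $\tau\ge(K^3/2-G)/n_0$. So $\hat g_t=0$, and the same argument gives $\tilde g_t=0$. Therefore

$$w_{t+1}=w_t,\qquad g_{t+1}=(1-\beta)g_t .$$

The error terms in (11) from time $LK$ onward sum to $O(K^{-2})$, so the three suppositions persist.

We conclude that $w_t=w_{LK}$ for all $t\ge LK$, with $\|w_{LK}-\sigma^Tw_0\|\le\frac18$. We have also shown that all coordinates of all states, predictors and correctors are $O(K^5)$.

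**Step 6: The recursion (8) is the extragradient method in a game.**

Put $N=n_0+3m+1$ and $\rho=K^{-6}$. Let $J:\mathbb R^{d+6}\to\mathbb R^{n_0}$ send the $j$-th unit vector to $\frac12(1,-1,1,-1)$, placed in coordinates $4j-3,\dots,4j$. Then $J$ is a rational isometry and $J^{\mathsf T}\mathbf1=0$. Define

$$X(z,\theta)=\Big(\frac{1-\rho|g|-\rho\theta}{n_0}\mathbf1+\rho J\xi,\ \rho g,\ \rho\theta\Big)\in\mathbb R^N .$$

Its coordinates sum to one. By the bound $O(K^5)$, $X$ maps all the states, predictors and correctors into $\Delta_N$.

Let $U(\xi,g)=(J\xi,g,0)$ and $b'=Ub+\Lambda(n_0^{-1}\mathbf1,0,-1)$. Define $M$ by

$$-\lambda M=UQU^{\mathsf T}+\rho\big(b'\mathbf1^{\mathsf T}-\mathbf1b'^{\mathsf T}\big).$$

This matrix is rational and skew-symmetric. Since $b'=O(K^3)$, we have $\|M\|\le\frac12+o(1)\le1$.

We have $U^{\mathsf T}X(z',\theta')=\rho z'$. Hence, up to a multiple of $\mathbf1$, the vector $X(z,\theta)-\lambda MX(z',\theta')$ equals

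$$\Big(\frac{1-\rho(|g|+\theta-\Lambda)}{n_0}\mathbf1+\rho J\big(\xi+V_\xi(z')\big),\ \rho\big(g+V_g(z')\big),\ \rho(\theta-\Lambda)\Big).$$

Subtract $\rho\tau\mathbf1$ and take positive parts. By (6) and (7), the result is $X(\Pi(z,\theta;z'))$ whenever that point lies in $\Delta_N$. By Lemma 2.1, it is then the projection onto $\Delta_N$.

Since $X$ is affine, the sequence (2) started at $x_1=X(z_0,\theta_0)$ satisfies $x_{t+1}=X(z_t,\theta_t)$ for all $t$. In particular,

$$x_{t+1}^{(1)}-x_{t+1}^{(2)}=\rho\,w_t^{(1)},$$

and Step 5 gives (3).

Finally, $\log K=O(\log T)$, and $\omega$ is computable in time polynomial in $\log K$. The data $M,\rho,x_1$ are obtained from $T,K,\omega,w_0$ by a bounded number of rational operations. The vector $w_0$ enters only through the term $\rho J\xi$ of $x_1$. The remaining assertions follow. ∎

**Proof of Theorem 3.1.** (i) By Lemma 2.2 and convexity,

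$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\beta(1-\lambda^2)\|x_n-y_n\|^2\quad\forall p\in\Omega .$$

Hence $\min_{j\le n}\|x_j-y_j\|=O(n^{-1/2})$, and $\operatorname{dist}(x_n,\Omega)$ is nonincreasing. Lemma 2.3 gives, for $j\ge n$,

$$\|x_j-x_n\|\le2\operatorname{dist}(x_n,\Omega)\le2^{O(s)}n^{-1/2}.$$

So the sequence converges to a point of $\Omega$, and $2^{O(s)}$ iterations achieve accuracy $\varepsilon$. Each iteration multiplies a common denominator of the coordinates by an integer of size $O(s)$. These iterations can therefore be performed exactly in time $2^{O(s)}$.

(ii) Among the languages decidable in time $2^{O(|a|)}$ there is an EXP-complete one, by padding. There is also one that is not decidable in time $O(2^{|a|})$, by the time hierarchy theorem; see [2]. Let $\mathcal L$ be their disjoint union. Fix a one-tape machine that decides $\mathcal L$ on nonempty words within $2^{C_2|a|}$ steps, where $C_2$ is a positive integer.

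Lemma 2.4 gives a fixed $\sigma$, and Theorem 3.2 gives a fixed $N$. For a word $a$, apply Theorem 3.2 to its code with $T=2^{C_2|a|}$, and take $\varepsilon=\rho/8$. This produces, in polynomial time, an instance of size $O(|a|)$.

If $x$ is an answer to this instance, then by (3) the number $(x^{(1)}-x^{(2)})/\rho$ is within $\frac38$ of $1$ when $a\in\mathcal L$, and within $\frac38$ of $0$ otherwise. This proves EXP-hardness. For small enough $c>0$, an algorithm running in time $O(2^{cs})$ would decide $\mathcal L$ in time $O(2^{|a|})$, which is impossible. ∎

## 4 Applications

The limit of an iterative method is often explained as the minimizer of a regularizer; Dauber, Feder, Koren and Livni [6] give obstructions to such explanations for stochastic gradient descent. Our first corollary allows the regularizer to be nonconvex and to depend on the whole instance.

**Corollary 4.1** *Let $N$ be as in Theorem 3.1. Suppose there are a polynomial $p$ and a rational-valued function $\Psi(M,x_1,\varepsilon,x)$, computable in polynomial time, with the following property: for each $N\times N$ instance, every minimizer of $\Psi$ over $x\in\Delta_N\cap2^{-p(s)}\mathbb Z^N$ is within $\varepsilon$ of $x^*$. Then $\mathrm{PSPACE}=\mathrm{EXP}$.*

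**Proof.** The grid can be searched in polynomial space. Apply Theorem 3.1(ii). ∎

The limit of a nonexpansive iteration, such as the proximal point method, is a nonexpansive function of the starting point. For the extragradient method, the expansion can be doubly exponential in the size of the game.

**Corollary 4.2** *There is $N$, depending on $\lambda$ and $\beta$, with the following property. For every integer $T\ge2$, some $N\times N$ game of size $O(\log T)$ has starting points $x_1\ne x_1'$ whose limits under (2) with $\alpha_n=0$ satisfy*

$$\|x^*-x'^*\|\ge2^{T-1}\|x_1-x_1'\| .$$

**Proof.** The mapping $\operatorname{diag}(2,\frac12)$ is a product of rational unipotent triangular matrices, each of which is a composition of two shears. Apply Theorem 3.2 to it with $w_0=(0,0)$ and with $w_0=(2^{-T},0)$. The game is the same in both cases, and the starting points are at distance $2^{-T}\rho$. By (3), the limits are at distance at least $3\rho/(4\sqrt2)>\rho/2$. ∎

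For comparison we restore the anchor. Convergence results of the next kind are well known; see, for example, Kraikaew and Saejung [16]. We include the short proof for the form (2).

**Proposition 4.1** *Let $M$ be a game, let $u,x_1\in\Delta_N$ with $u$ rational, and let $\beta<1$. Suppose that $0\le\alpha_n\le1-\beta$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then (2) converges to $P_\Omega(u)$, which can be computed exactly in polynomial time.*

**Proof.** Put $p=P_\Omega(u)$ and $r_n=\|x_n-y_n\|$. In this proof constants may depend on $M$. The point $x_{n+1}$ is a convex combination of $x_n$, $q_n$ and $u$. So Lemmas 2.2 and 2.3 give $\operatorname{dist}(x_{n+1},\Omega)=O(r_n+\alpha_n)$. By the projection inequality,

$$\langle u-p,x_{n+1}-p\rangle\le\sqrt2\,\operatorname{dist}(x_{n+1},\Omega).$$

Hence

$$\begin{aligned}\|x_{n+1}-p\|^2&\le(1-\alpha_n)\|x_n-p\|^2-\beta(1-\lambda^2)r_n^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle\\&\le(1-\alpha_n)\|x_n-p\|^2+O(\alpha_n^2).\end{aligned}$$

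A nonnegative sequence with $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)$ and $\sum\alpha_n=\infty$ tends to zero [20]. Thus $x_n\to p$. Computing $p$ is a rational convex quadratic program, which is solvable in polynomial time [15]. ∎

**Remark 1** For $\beta<1$, Theorem 3.1 and Proposition 4.1 concern the same games, starting points and step size. The anchor term is usually introduced to obtain strong convergence in infinite dimension. These results show that it also matters in a fixed finite dimension, where it turns a limit that requires exponential time into one computable in polynomial time.

## References

[1] ANDRADE GP, FRONGILLO R, PILIOURAS G. *No-regret learning in games is Turing complete.* arXiv:2202.11871; 2022.

[2] ARORA S, BARAK B. *Computational Complexity: A Modern Approach.* Cambridge University Press; 2009.

[3] BENNETT CH. *Logical reversibility of computation.* IBM J. Res. Develop. 1973;17:525–532.

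[4] CHATZIAFRATIS V, ROUGHGARDEN T, WANG JR. *On the computational power of online gradient descent.* Proc. COLT 2019; arXiv:1807.01280.

[5] CHEUNG YK, PILIOURAS G. *Vortices instead of equilibria in minmax optimization: chaos and butterfly effects of online learning in zero-sum games.* Proc. COLT 2019; arXiv:1905.08396.

[6] DAUBER A, FEDER M, KOREN T, LIVNI R. *Can implicit bias explain generalization? Stochastic convex optimization as a case study.* arXiv:2003.06152; 2020.

[7] ENYI CD, IYIOLA OS. *A new iterative scheme for common solution of equilibrium problems, variational inequalities and fixed point of k-strictly pseudo-contractive mappings in Hilbert spaces.*

[8] FEARNLEY J, SAVANI R. *The complexity of the simplex method.* Proc. STOC 2015:201–208.

[9] GOLDBERG PW, PAPADIMITRIOU CH, SAVANI R. *The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions.* ACM Trans. Econ. Comput. 2013;1(2):Article 9.

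[10] GORBUNOV E, LOIZOU N, GIDEL G. *Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity.* arXiv:2110.04261; 2021.

[11] HALPERN B. *Fixed points of nonexpanding maps.* Bull. Amer. Math. Soc. 1967;73:957–961.

[12] HOFFMAN AJ. *On approximate solutions of systems of linear inequalities.* J. Res. Nat. Bur. Standards. 1952;49:263–265.

[13] KOIRAN P, COSNARD M, GARZON M. *Computability with low-dimensional dynamical systems.* Theoret. Comput. Sci. 1994;132:113–128.

[14] KORPELEVICH GM. *The extragradient method for finding saddle points and other problems.* Ekonom. Mat. Metody. 1976;12:747–756.

[15] KOZLOV MK, TARASOV SP, KHACHIYAN LG. *Polynomial solvability of convex quadratic programming.* Soviet Math. Dokl. 1979;20:1108–1111.

[16] KRAIKAEW R, SAEJUNG S. *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces.* J. Optim. Theory Appl. 2014;163:399–412.

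[17] MOORE C. *Unpredictability and undecidability in dynamical systems.* Phys. Rev. Lett. 1990;64:2354–2357.

[18] SCHRIJVER A. *Theory of Linear and Integer Programming.* Wiley; 1986.

[19] TSENG P. *On linear convergence of iterative methods for the variational inequality problem.* J. Comput. Appl. Math. 1995;60:237–252.

[20] XU HK. *Iterative algorithms for nonlinear operators.* J. London Math. Soc. 2002;66:240–256.
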